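# The Strictly Improving Least-Squares Algorithm Can Stall for Exponentially Many Iterations on Assignment Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Leichner, Dantzig and Davis proposed solving a linear program through a series of least-squares Phase I problems. Every Phase I iteration strictly reduces a residual, so their algorithm makes no degenerate steps. We show that it can nevertheless stall at a degenerate vertex, and that it can be exponentially slower there than the simplex method.

For each odd $N\ge5$ we construct two $N\times N$ assignment problems, with costs of $O(N\log N)$ bits, on which the algorithm takes more than $2^{(N-1)/2}$ iterations *after* the optimal assignment has entered its basis. This holds in exact arithmetic, from the empty basis, and under both of the authors' column-selection rules. In the first problem it holds for every starting level below the optimal value, so no better scheme for updating the levels can remove it. The second problem has positive integer costs and is solved with the authors' own starting level and update. By a theorem of Orlin, the lexicographic simplex method with Dantzig's rule solves every assignment problem in $O(N^4\log N)$ pivots.

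## 1 Introduction

At a degenerate vertex, the simplex method may change its basis many times without moving, a behavior known as stalling [1]. The algorithm of Leichner, Dantzig and Davis [9] was designed to be free of it. It appends a constraint $c^Tx\le z$ to the linear program, finds a best nonnegative least-squares fit to the resulting system, and uses the residual to raise the level $z$. The fit improves strictly at each iteration, and bisection makes the levels converge linearly.

We ask whether strict improvement can be strengthened to a useful bound on the work done at a degenerate vertex. The assignment problem is a natural test. All its vertices are highly degenerate, its constraints are trivial to satisfy, and the simplex method solves it in polynomially many pivots [10].

The answer is negative for both column-selection rules of [9], in exact arithmetic and from the empty basis. In our examples of odd order $N$, one Phase I problem brings the unique optimal assignment into the basis within $N$ iterations. It then continues for more than $2^{(N-1)/2}$ iterations, which together reduce the residual norm by a fraction less than $2^{-N}$. The reason is that the residual perturbs the right-hand side, and the costs control this perturbation. We choose them so that a hard transshipment problem appears inside the optimal vertex.

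Exponential examples are known for related least-squares methods on specially constructed matrices [2, 3]. Here the constraints are the standard assignment constraints and only the costs are chosen. To our knowledge this is the first exponential lower bound for the algorithm of [9] on a standard class of linear programs for which Dantzig's rule is polynomial.

Section 2 describes the algorithm and earlier work. Section 3 constructs a network on which greedy pivoting takes exponentially many steps. Section 4 places this network inside an assignment problem and proves the main results, Theorems 4.5 and 4.6. Section 5 gives conclusions and open questions.

## 2 The Least-Squares Algorithm

### 2.1 The Problem

The assignment problem of order $N$ is

$$\min \sum_{i,j}c_{ij}x_{ij}\quad\text{s.t.}\quad \sum_j x_{ij}=1\ \ \forall\, i,\qquad \sum_i x_{ij}=1\ \ \forall\, j,\qquad x\ge0. \tag{2-1}$$

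We keep all $2N$ equations and write them as $Ax=b$. The pair $(i,j)$ is called a *cell*, its column in $A$ is $A_{ij}$, and the optimal value is $z^*$.

The Phase I problem at level $z$ is to approximate $(z,b)$ as closely as possible by a nonnegative combination of the columns $a_{ij}=(c_{ij},A_{ij})$ and the *slack column* $(1,0)$.

### 2.2 The Algorithm

A *basis* is a linearly independent set of columns whose least-squares weights for $(z,b)$ are all positive. We write $v=(v_0,\tilde v)$ for the resulting approximation and $u=(u_0,\tilde u)=(z,b)-v$ for the residual. An *iteration* of the Phase I algorithm [8, 9] has two steps.

**Step 1:** The *candidates* are the columns $a$ with $a^Tu>0$. If there are none, stop. Otherwise add, with weight zero, a candidate with the largest *score* $a^Tu/\omega(a)$, where

$$\text{Rule 1:}\ \ \omega(a)=\operatorname{dist}(a,\operatorname{span}\{v\}),\qquad\qquad \text{Rule 2:}\ \ \omega(a)=\|a\|.$$

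The enlarged set is independent, since $u$ is orthogonal to the basis.

**Step 2:** Move the weights in a straight line toward the least-squares weights of the current set. If a weight falls to zero, drop its column at that point and repeat Step 2.

Rules 1 and 2 are those of the variants P2F and P2D1F in [9], written for unnormalized columns. Normalizing the right-hand side only changes the units of $x$ and $z$. All our statements hold for either rule and for any way of breaking ties.

The first Phase I problem starts from the empty basis at a level $z_0<z^*$. When a Phase I problem stops with $u\ne0$, the next level is

$$z_{\rm new}=-\tilde u^Tb/u_0. \tag{2-2}$$

Applying Step 2 to the old basis at the new level gives the next starting basis. The implementation in [9] takes $z_0=-10^{10}$. It uses bisection only after rounding errors have lowered the level, so in exact arithmetic it follows (2-2).

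The Phase I algorithm is a close relative of the methods of Lawson and Hanson [7] and Wolfe [11], and (2-2) resembles the later LP-Newton method [5]. De Loera, Haddock and Rademacher [2] gave the first exponential example for Wolfe's method. Disser and Mosis [3] turn any bounded nondegenerate linear program into a point set on which Wolfe's method reproduces the simplex pivots, and deduce an exponential example for the Lawson–Hanson method. Their work is the closest to ours, and the imitation of simplex pivots by least-squares steps appears there. It takes its hardness from a program that is already hard for the simplex method, whereas ours comes from degeneracy in a program that is easy.

In the other direction, Fujishige, Kitahara and Végh [6] prove a strongly polynomial bound for their form of the Lawson–Hanson method on network matrices. That bound does not extend to a network matrix with an arbitrary cost row appended.

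## 3 A Network with a Long Pivot Sequence

The network below is an uncapacitated variant of Zadeh's [12]; see also [4]. The idea of making the largest-violation rule follow a long parametric path is his. We choose the supplies so that the long path is reached even when the process starts with no arcs at all.

### 3.1 The Network

Let $n\ge1$, $N=2n+3$, $W=2^n$ and $R=16N$. The nodes are $1,\dots,N$. For $0\le\ell\le n$, *layer* $\ell$ consists of nodes $2\ell+1$ and $2\ell+2$. Table 3-1 lists the arcs. Each arc except $(N,1)$ is an *own arc* of its higher-numbered end.

| Node | Own arcs | Length $w$ |
|---|---|---|
| $2$ | $(2,1)$ | $W$ |
| $2\ell+1$, for $1\le\ell\le n$ | $(2\ell-1,2\ell+1)$, $(2\ell,2\ell+1)$ | $0$ |
| $2\ell+2$, for $1\le\ell\le n$ | $(2\ell+2,2\ell-1)$, $(2\ell+2,2\ell)$ | $2^{n-\ell}$ |
| $N$ | $(2,N)$ | $0$ |
| none | $(N,1)$ | $-W$ |

*Table 3-1: Arcs of the Network*

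Own arcs leave even nodes and enter odd nodes. The network is acyclic, because every arc points forward in the order $2n+2,\dots,4,2,N,1,3,\dots,2n+1$.

Put $S_i=WR^{N+3-i}$ for $2\le i\le N+1$. Then

$$S_{N+1}\ge N^2W,\qquad S_{i+1}+\dots+S_{N+1}\le 2S_i/R. \tag{3-1}$$

The *supplies* are $s_i=(-1)^iS_i$ for $2\le i\le N$, and $s_1=-(s_2+\dots+s_N)$. Every ordered pair of distinct nodes not in the table is a *dummy arc* of length $3S_2$. We set $w_{ii}=0$.

Let $F$ be a forest, ignoring directions. There are unique flows $f$ supported on $F$ and potentials $\sigma$ such that

$$\sigma_i=s_i-\sum_jf_{ij}+\sum_jf_{ji}\quad\forall\, i,\qquad\qquad \sigma_i-\sigma_j=w_{ij}\quad\forall\,(i,j)\in F. \tag{3-2}$$

Indeed, on each component the second condition fixes $\sigma$ up to a constant. The first condition fixes the sum of $\sigma$ on the component and then determines $f$. The *violation* of $(i,j)$ is $r_{ij}=\sigma_i-\sigma_j-w_{ij}$, and the arc is *violated* if $r_{ij}>0$.

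The *greedy process* starts with $F=\emptyset$. As long as some arc, dummy or not, is violated, it adds any violated arc whose violation exceeds $\max_{i,j} r_{ij}-1$. If this closes a cycle, let $\chi$ be the circulation around the cycle that equals $1$ on the new arc. The process then removes an arc of least flow among those with $\chi=-1$. Such a step is a *pivot*.

We call a forest *regular* if it has one of two forms:

1. For some $m$ with $1\le m\le N$, it consists of one own arc of each node $2,\dots,m$.
2. It is obtained from a forest of form 1 with $m=N$ by replacing $(2,1)$ with $(N,1)$.

In both cases it is a tree on the nodes $1,\dots,m$.

**Lemma 3.1**
*Let $F$ be a regular forest on $1,\dots,m$.*

*(a) For $j>m$ we have $\sigma_j=s_j$. For $i\le m$, $\sigma_i$ is within $NW$ of $-(s_{m+1}+\dots+s_N)/m$. All potentials are less than $\frac32S_2$ in absolute value, so no dummy arc is violated.*

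*(b) Let $e\in F$, and let $i$ be the smallest node cut off from node 1 when $e$ is deleted from the tree. Then $|f_e-S_i|\le4S_i/R$. In particular, $f_e>0$.*

**Proof:** By (3-2), the potentials on the tree sum to $s_1+\dots+s_m=-(s_{m+1}+\dots+s_N)$. Any two of them differ by at most $NW$. With (3-1), this gives (a).

For (b), let $U$ be the set of nodes cut off. The arc $e$ is an own arc of $i$, except that in form 2 the arcs $(2,N)$ and $(N,1)$ both have $i=2$. In every case $e$ leaves $U$ if $i$ is even and enters $U$ if $i$ is odd. Hence

$$f_e=(-1)^i\sum_{j\in U}(s_j-\sigma_j).$$

By (3-1), $\sum_Us_j$ is within $2S_i/R$ of $s_i$. By (a), $|\sum_U\sigma_j|\le S_{m+1}+\dots+S_N+N^2W\le2S_i/R$. □

### 3.2 Growing a Spanning Tree

**Lemma 3.2**
*The first $N-1$ steps of the greedy process add own arcs of the nodes $2,3,\dots,N$, in this order. After these steps no own arc is violated.*

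**Proof:** Suppose $F$ has form 1 with $m<N$, and put $S=S_{m+1}$. By Lemma 3.1 and (3-1), $\sigma_i$ is within $2S/R$ of $-s_{m+1}/m$ for $i\le m$, and $|\sigma_j|\le S/R$ for $j>m+1$. Every length in Table 3-1 has absolute value at most $S/R$.

An own arc of $m+1$ therefore has violation at least $S+S/m-3S/R$. If $m+1=N$, the arc $(N,1)$ is not violated. Every remaining arc in the table has both ends in $\{1,\dots,m\}$ or has an end beyond $m+1$, so its violation is at most $S+4S/R$. Since $S/m-7S/R\ge9S/(16N)>1$, the process adds an own arc of $m+1$.

Put $\Delta_\ell=\sigma_{2\ell+2}-\sigma_{2\ell+1}$. Once layer $\ell$ is in the tree, this difference stays fixed while the tree grows. We have $\Delta_0=2^n$. Suppose $|\Delta_{\ell-1}|=2^{n-\ell+1}$, which is at least 2. The violations of the two own arcs of a node in layer $\ell$ differ by this amount. The more violated arc is therefore chosen, after which the other is not violated. Thus

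$$\sigma_{2\ell+1}=\max(\sigma_{2\ell-1},\sigma_{2\ell}),\qquad \sigma_{2\ell+2}=\min(\sigma_{2\ell-1},\sigma_{2\ell})+2^{n-\ell},$$

and so

$$\Delta_\ell=2^{n-\ell}-|\Delta_{\ell-1}|. \tag{3-3}$$

This gives $\Delta_\ell=-2^{n-\ell}$, and the induction continues. □

### 3.3 Counting the Pivots

**Theorem 3.3**
*Every run of the greedy process is finite, visits only regular forests, and has a unique leaving arc at each pivot. It makes at least $2^{n+1}-1$ pivots, and hence more than $2^{(N-1)/2}$ steps.*

**Proof:**

**Part 1: The first pivot.** After the steps of Lemma 3.2, the only violated arc is $(N,1)$, with violation $2W$. It closes a cycle with $(2,N)$ and $(2,1)$, and only $(2,1)$ has $\chi=-1$. The pivot produces a forest of form 2.

**Part 2: Later pivots.** In a forest of form 2 we have $\sigma_2-\sigma_1=-W$, so $(2,1)$ is not violated. An entering arc is therefore an own arc of a node $i$ in some layer $\ell\ge1$. Its cycle consists of the two own arcs of $i$ and the tree path between the two nodes of layer $\ell-1$.

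The own arcs of $i$ both leave $i$ or both enter $i$, so the old one has $\chi=-1$. By Lemma 3.1(b), its flow is at most $(1+4/R)S_i$. Each arc of the path carries at least $(1-4/R)S_{i-1}$, which is larger. So the old own arc is the unique leaving arc, and the forest keeps form 2.

A node in layer $\ell$ can change its arc at most once while the arcs of layers $1,\dots,\ell-1$ stay fixed. By induction on $\ell$, the run is finite.

**Part 3: The count.** A *selection* $T$ consists of one own arc of each node $3,\dots,N-1$. For real $\tau$, define potentials on $1,\dots,N-1$ by setting $\sigma_1=0$, $\sigma_2=\tau$, and $r=0$ on $T$. Each potential is an integer constant or $\tau$ plus an integer constant. Each own arc of the nodes $3,\dots,N-1$ thus has a violation that is affine in $\tau$, with slope $-1$, $0$ or $1$. We call $T$ *good at* $\tau$ if none of these arcs is violated.

The selection from Lemma 3.2 is good at $W$. After the first pivot, the actual violations are those at $-W$. They are integers, so the process always takes a most violated arc.

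Suppose the current selection $T$ is good at some $\tau'\in[-W,W]$. An arc $e$ that is violated at $-W$ must have violation $\tau_e-\tau$ with $-W<\tau_e\le\tau'$. The entering arc has the largest $\tau_e$; call this value $\tau''$. Then $T$ is good throughout $[\tau'',\tau']$. At $\tau''$ the entering arc has violation zero, so the next selection has the same potentials there and is also good at $\tau''$. If no arc is violated at $-W$, then $T$ is good throughout $[-W,\tau']$. The successive selections are therefore good on successive intervals that cover $[-W,W]$ from right to left.

A selection that is good at $\tau$ satisfies (3-3) with $\Delta_0=\tau$. By induction on $\ell$, as $\tau$ runs from $W$ to $-W$, the function $\Delta_\ell$ defined by (3-3) crosses $[-2^{n-\ell},2^{n-\ell}]$ from end to end $2^\ell$ times. When $\Delta_{\ell-1}\ne0$, its sign determines the arcs of both nodes of layer $\ell$ in a good selection, and opposite signs give different arcs. Each of these two nodes therefore changes its arc at least $2^{\ell-1}$ times. A pivot changes the arc of one node, so there are at least

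$$1+\sum_{\ell=1}^n2^\ell=2^{n+1}-1$$

pivots. Adding the first $N-1$ steps gives more than $2^{n+1}=2^{(N-1)/2}$ steps. □

For example, when $n=1$ the process adds $(2,1)$, $(2,3)$, $(4,1)$ and $(2,5)$. It then pivots on $(5,1)$, and finally on $(1,3)$ and $(4,2)$ in either order.

## 4 Stalling on the Assignment Problem

### 4.1 The Costs

We identify the off-diagonal cell $(i,j)$ with the arc $(i,j)$. Define the integers

$$\theta_i=12(i-1)S_2,\qquad h_{ij}=(\theta_i-s_i)+(\theta_j+s_j)+w_{ij}.$$

For a large integer $\Gamma$, put $\delta=1/\Gamma$ and

$$c_{ij}=\gamma+\eta h_{ij},\qquad \eta=\delta|\gamma|. \tag{4-1}$$

We use two values of $\gamma$.

- **Problem A** has $\gamma=-1/N$. Its costs are negative rationals, so it is a maximum-weight assignment problem. Every level $z<z^*$ is called *admissible*.
- **Problem B** has $\gamma=\Gamma$ and $\eta=1$. Its costs are positive integers. A level is called *admissible* if $N\gamma\le z<z^*$.

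We write $O^*(\delta)$ for a number or vector of magnitude at most $N^{KN}\delta$, where $K$ is an absolute constant. In particular, $K$ does not depend on $z$, $\Gamma$ or the iteration. The numbers $s_i$, $\theta_i$ and $h_{ij}$, and the flows and potentials of regular forests, are all $N^{O(N)}$. Only finitely many estimates are used below, so we may fix $\Gamma=N^{K_0N}$ with one absolute integer $K_0$ large enough for all of them. Each cost then has $O(N\log N)$ bits.

Let $D$ be the set of diagonal cells, let $x^*$ be the identity assignment, and put $d_i=c_{ii}=\gamma+2\eta\theta_i$. Any other assignment costs $\sum_id_i$ plus $\eta$ times the total length of one or more directed cycles. Each such cycle contains a dummy arc and has positive length. Thus $x^*$ is the unique optimum and $z^*=\sum_id_i$.

Since $|h_{ij}-\theta_i-\theta_j|\le6S_2$, the costs have two further properties.

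- **(P1)** For every nonempty index set $J$, the cheapest cell and the most expensive cell of $J\times J$ are unique and diagonal.
- **(P2)** We have $h_{11}=0$, and $h_{ij}\ge6S_2>4N^2$ for every other cell.

For any residual $u$ we write $t=-u_0$ and $\lambda=1-t\gamma/2$. Considering the two signs of $t\gamma$ shows that

$$t\gamma\le1\quad\Longrightarrow\quad\lambda\ge\tfrac12\ \text{ and }\ |t|\eta\le2\delta\lambda. \tag{4-2}$$

We first show that the denominators $\omega$ have little effect. For an index set $I$, let $\mathbf 1_I\in\{0,1\}^{2N}$ mark the row and column equations with indices in $I$. The *type* of a cell is $q=2-A_{ij}^T\mathbf 1_I$, the number of its equations that are unmarked.

**Lemma 4.1**
*Let $k=|I|\ge1$. Suppose that $\tilde v=\lambda(\mathbf 1_I+O^*(\delta))$ and $v_0=\lambda\gamma(\zeta+O^*(\delta))$, where $\lambda>0$ and $\zeta\in\{k,N\}$. Let $\omega_q$ denote the denominator of any cell of type $q$.*

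*(a) If $k=N$, the denominators of all cells agree up to a factor $1+O^*(\delta)$.*

*(b) If $k<N$, then $\omega_2\le\frac32\omega_1$. If also $k\ge2$, then $\omega_2\le2N\omega_0$.*

**Proof:** Under Rule 2 we have $\omega^2=2+c_{ij}^2$ with $c_{ij}=\gamma(1+O^*(\delta))$, and both claims follow. Under Rule 1,

$$\begin{aligned}\|v\|^2\omega^2&=\|c_{ij}\tilde v-v_0A_{ij}\|^2+2\|\tilde v\|^2-(A_{ij}^T\tilde v)^2\\&=\lambda^2\left[\gamma^2\big(T_q+O^*(\delta)\big)+U_q+O^*(\delta)\right],\end{aligned}$$

where

$$T_q=2k-2\zeta(2-q)+2\zeta^2,\qquad U_q=4k-(2-q)^2.$$

We have $T_0=2(k-1)+2(\zeta-1)^2\ge0$. Hence $T_1=(T_0+T_2)/2\ge T_2/2\ge2$, and also $U_1\ge U_2/2\ge2$. If $k\ge2$, then $T_0,U_0\ge2$, while $T_2,U_2\le4N^2$. These bounds give (b). They also give (a), where every cell has type 0. □

### 4.2 Bases That Contain the Optimal Assignment

For a vector $f$ indexed by arcs, let $f[i]$ be the sum of its entries over all arcs entering or leaving $i$.

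**Lemma 4.2**
*Let $z$ be admissible, and let $F$ be a regular forest with flows $f$, potentials $\sigma$ and violations $r$. Define $\pi=(\alpha,\beta)$ and $t$ by*

$$\alpha_i=\frac{d_i}2+\eta(\sigma_i-s_i),\qquad\beta_i=\frac{d_i}2-\eta(\sigma_i-s_i),\qquad t=\frac{z^*-z}{1+\|\pi\|^2}.$$

*Then $D\cup F$ is a basis with residual $u=t(-1,\pi)$ and weights*

$$x_{ij}=2t\eta f_{ij}\quad(i\ne j),\qquad x_{ii}=1-\frac{td_i}2-t\eta f[i]. \tag{4-3}$$

*Moreover, $a_{ij}^Tu=t\eta\,r_{ij}$ for every cell, $t\gamma\le1$, and $x=\lambda(x^*+O^*(\delta))$. In Problem B, $\lambda=1+O^*(\delta)$.*

**Proof:** The cells of $D\cup F$ form a forest in the bipartite graph of (2-1), because contracting $D$ leaves $F$. Their columns are therefore independent. Substitution in (4-1) gives

$$\alpha_i+\beta_j-c_{ij}=\eta\,r_{ij}, \tag{4-4}$$

which vanishes on $D\cup F$.

By (3-2), the vector $x$ in (4-3) has row sums $1-t\alpha_i$ and column sums $1-t\beta_i$. That is, $Ax=b-t\pi$. Since $\pi^Tb=z^*$, equation (4-4) yields

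$$c^Tx=\pi^TAx=z^*-t\|\pi\|^2=z+t.$$

So the residual of $x$ is $t(-1,\pi)$, and its inner product with $a_{ij}$ is $t\eta r_{ij}$. It is orthogonal to the columns of $D\cup F$, so $x$ is the least-squares solution.

In Problem A we have $t\gamma<0$. In Problem B we have $z^*-z\le2\sum_i\theta_i$ and $\|\pi\|^2\ge N\gamma^2/2$, so $t\gamma=O^*(\delta)$. In both cases (4-2) applies. Since $x_{ii}=\lambda-t\eta(\theta_i+f[i])$, it gives $x=\lambda(x^*+O^*(\delta))$. The diagonal weights are therefore positive, and the weights on $F$ are positive by Lemma 3.1(b). □

**Theorem 4.3**
*Let $z$ be admissible. Started from $D$, the Phase I algorithm passes through the bases $D\cup F$, where $F$ runs through the forests of a complete run of the greedy process. It takes more than $2^{(N-1)/2}$ iterations, which together reduce $\|u\|$ by a fraction less than $2^{-N}$. The next level given by (2-2) is $z^*$.*

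**Proof:** Suppose the basis is $D\cup F$, where $F$ has been reached by the greedy process. By Lemma 4.2, the slack column is not a candidate, and the candidate cells are exactly the violated arcs. The algorithm therefore stops exactly when the process does.

Since $x=\lambda(x^*+O^*(\delta))$, Lemma 4.1(a) applies. The violation $r$ of the entering cell thus satisfies

$$r\ge(1-O^*(\delta))\max_{i,j} r_{ij}>\max_{i,j} r_{ij}-1,$$

so the greedy process may make the same choice. Let $F'$ be the forest it then produces. By Theorem 3.3, $F'$ is regular.

**Case 1: The new arc closes no cycle.** The enlarged set is $D\cup F'$. Its least-squares weights are positive by Lemma 4.2, and nothing is dropped.

**Case 2: The new arc closes a cycle with circulation $\chi$.** Define $g$ by $g_{ij}=\chi_{ij}$ for $i\ne j$ and $g_{ii}=-\chi[i]/2$. Then $Ag=0$, and $c^Tg=-\eta r$ by (4-4). The vector

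$$\hat x=x^*+\mu g,\qquad\mu=\frac{z^*-z}{\eta r}>0,$$

is supported on the enlarged set and has residual zero. It is therefore the least-squares solution toward which Step 2 moves.

For $0\le\xi<1$ put $\kappa=\xi\mu/(2t\eta(1-\xi))$, which increases from $0$ to $\infty$. The point $(1-\xi)x+\xi\hat x$ has off-diagonal part

$$2t\eta(1-\xi)(f+\kappa\chi)$$

and diagonal entries

$$\xi+(1-\xi)\Big(\lambda-t\eta\big(\theta_i+(f+\kappa\chi)[i]\big)\Big).$$

The first off-diagonal weight to fall to zero is that of the unique leaving arc of the pivot, and this happens at some $\kappa\le2S_2$. Up to that point the diagonal entries are positive, by (4-2). Step 2 therefore drops exactly the leaving arc. The remaining set $D\cup F'$ has positive least-squares weights, so the iteration ends there.

The iteration count now follows from Theorem 3.3. At each of these bases,

$$\|u\|^2=\frac{(z^*-z)^2}{1+\|\pi\|^2},\qquad\|\pi\|^2=\frac{N\gamma^2}2\big(1+O^*(\delta)\big).$$

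The total relative decrease of $\|u\|$ is thus $O^*(\delta)$, which is less than $2^{-N}$. Finally, (2-2) gives $z_{\rm new}=\pi^Tb=z^*$. □

### 4.3 Reaching the Optimal Assignment

**Lemma 4.4**
*Let $z$ be admissible. Start the Phase I algorithm from the empty basis in Problem A, or from $\{(1,1)\}$ in Problem B. Then it reaches the basis $D$ within $N$ iterations.*

**Proof:** We show that every basis before $D$ consists of the cells $(i,i)$ with $i$ in some set $I$, together perhaps with the slack column in Problem B. The normal equations for such a set give $x_{ii}=1-td_i/2$ for $i\in I$. If the slack is present, then $t=0$ and its weight is $z-\sum_Id_i$. Otherwise

$$t=\frac{\sum_Id_i-z}{1+\frac12\sum_Id_i^2}. \tag{4-5}$$

Let $k=|I|<N$. In Problem A we have $t>0$, so the slack is not a candidate. In Problem B we have $\sum_Id_i<N\gamma\le z$, so $t\le0$. In both problems $t\gamma\le0$ and all the weights are positive.

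**Part 1: The best cell has type 2.** This is clear if $k=0$, so let $k\ge1$. By (4-2), the hypothesis of Lemma 4.1 holds, with $\zeta=N$ if the slack is present and $\zeta=k$ otherwise. The entries of $\tilde u$ are $td_i/2$ on the marked equations and 1 on the others. A cell of type $q$ therefore has

$$a_{ij}^Tu=\lambda\big(q+O^*(\delta)\big).$$

By Lemma 4.1(b), the cells of type 2 outscore all other nonbasic cells. (If $k=1$, the only cell of type 0 is basic.)

**Part 2: The best cell is diagonal.** If $k=N-1$, the only cell of type 2 is diagonal. Let $k\le N-2$. A cell of type 2 and cost $c$ has score

$$\frac{2-tc}{\sqrt{2+\rho c^2}}, \tag{4-6}$$

where $\rho=\|\tilde v\|^2/\|v\|^2\in(0,1]$ under Rule 1 with $v\ne0$, and $\rho=1$ otherwise. The derivative of (4-6) in $c$ has the sign of $-(t+\rho c)$. By (P1), it suffices to show that $t+\rho c$ has one strict sign over the whole range of costs.

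- In Problem A, (4-5) and $z<z^*$ give $t\ge\dfrac{(2/N)(1-O^*(\delta))}{1+1/(2N)}>\dfrac1N\ge\rho|c|$.
- In Problem B with the slack present, $t+\rho c=\rho c>0$.
- In Problem B without the slack, under Rule 2, we have $|t|\le2N/\gamma<c=\rho c$.
- In Problem B without the slack, under Rule 1, we have
$$t=-\frac{2(N-k)\gamma}{2+k\gamma^2}\big(1+O^*(\delta)\big),\qquad\rho c=\frac{2\gamma}{2+k\gamma^2}\big(1+O^*(\delta)\big).$$
The sum is negative because $N-k\ge2$.

**Part 3: The next basis.** The entering column is thus the slack or a new diagonal cell. Until the diagonal is complete, the new least-squares weights are positive and nothing is dropped. When the last diagonal cell enters, the slack, if present, has least-squares weight $z-z^*<0$, while every diagonal cell has weight 1. So the slack alone is dropped. In either case we are left with $D$, which is a basis by Lemma 4.2 with $F=\emptyset$.

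Problem A uses $N$ iterations. Problem B uses $N-1$ for the diagonal and at most one for the slack. □

### 4.4 The Lower Bounds

**Theorem 4.5**
*Let $N\ge5$ be odd, and let $z_0$ be any level below $z^*$ in Problem A. Under either rule, the Phase I algorithm at level $z_0$, started from the empty basis, reaches the optimal assignment $D$ in $N$ iterations. It then takes more than $2^{(N-1)/2}$ further iterations. Throughout them $D$ remains in the basis, and together they reduce $\|u\|$ by a fraction less than $2^{-N}$.*

**Proof:** Every such level is admissible, so Lemma 4.4 and Theorem 4.3 apply. □

**Theorem 4.6**
*Let $N\ge5$ be odd. Apply the algorithm to Problem B under either rule, from the empty basis, with any $z_0\le-1$ and with levels updated by (2-2). Then the third Phase I problem reaches $D$ within $N$ iterations and takes more than $2^{(N-1)/2}$ further iterations. After each of these, every weight is within $2^{-N}$ of its value in $x^*$. Together they reduce $\|u\|$ by a fraction less than $2^{-N}$.*

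**Proof:** At level $z_0$ there are no candidates, since $z_0<0$ and $2+z_0c_{ij}<0$. Hence $z_1=2N/|z_0|\in(0,2N]$.

At level $z_1$ the slack has score $z_1$, and a cell of cost $c$ has score $(2+z_1c)/\sqrt{2+c^2}$. For $c>z_1$ this expression decreases strictly to the limit $z_1$. So the cheapest cell $(1,1)$ enters. We then have

$$t=\frac{\gamma-z_1}{1+\gamma^2/2}>0,\qquad x_{11}=1-\frac{t\gamma}2,\qquad0<\frac{x_{11}}t=\frac{2+\gamma z_1}{2(\gamma-z_1)}\le2N.$$

The slack is no longer a candidate. By (P2), every other cell satisfies

$$a_{ij}^Tu\le2-t(\gamma+h_{ij})=2x_{11}-th_{ij}<0.$$

The second Phase I problem therefore stops, and

$$z_2=\frac{2N-2x_{11}}t=N\gamma+(2N-2)\frac{x_{11}}t.$$

Thus $N\gamma<z_2\le N\gamma+4N^2<z^*$, so $z_2$ is admissible. The cell $(1,1)$ has a positive least-squares weight at this level, and the third Phase I problem starts from $\{(1,1)\}$. Lemma 4.4 and Theorem 4.3 now apply, and Lemma 4.2 gives $x=x^*+O^*(\delta)$. □

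**Corollary 4.7**
*Theorems 4.5 and 4.6 remain true when the cells of the dummy arcs are deleted. The resulting linear programs have $3N-3$ variables and exactly one feasible point.*

**Proof:** In the runs above, a dummy cell is never a candidate of largest score. Deleting these cells therefore does not change the runs. There remain $N$ diagonal cells and $2N-3$ arcs. The arcs form an acyclic network, so the identity is the only assignment that remains. □

### 4.5 Discussion

**Comparison with the Simplex Method**

Orlin [10] proved that the simplex method with Dantzig's entering rule and the lexicographic leaving rule solves an assignment problem on a graph $(V,E)$ in $O(|V|^2|E|\log|V|)$ pivots. For Problems A and B this is $O(N^4\log N)$.

The lexicographic rule resolves degeneracy by a fixed perturbation of $b$. By Lemma 4.2, the least-squares iterates satisfy $Ax=b-t\pi$, so their perturbation depends on the costs. Adding constants to the rows and columns of the cost matrix changes no reduced cost in the simplex method. In (4-1), such constants set the supplies $s_i$ of the hidden network.

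**The Choice of Levels**

In Theorem 4.5 the long run occurs in the first Phase I problem, however close $z_0$ is to $z^*$. Neither bisection nor any faster update can avoid it. The update (2-2) already returns $z^*$ exactly after that one problem.

**The Starting Basis**

Theorem 4.3 shows that even the optimal assignment, supplied as a starting basis, leads to the long run. All those iterations are spent finding a dual solution for a vertex that is already optimal. We have not analyzed the crash bases of [8].

## 5 Summary and Conclusions

Section 3 gave a network on which greedy pivoting from the empty forest takes exponentially many steps. Section 4 showed that both column-selection rules of [9] reproduce these steps at the optimal vertex of an assignment problem. In exact arithmetic, strict improvement therefore gives no polynomial bound on the work done at one degenerate vertex. This is so even when the constraint matrix is totally unimodular and the simplex method is polynomial.

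**Future Work**

Our costs have $O(N\log N)$ bits, and we do not know whether $O(N)$ bits suffice for a bound of $2^{\Omega(N)}$. The construction also relies on the row and column constants in (4-1). It would be useful to know whether some inexpensive preprocessing of the costs, such as subtracting row and column minima, makes the algorithm polynomial on assignment problems. The same question can be asked of other efficiently computable column-selection rules.
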